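# Sample Complexity of Guaranteed Stabilization from Input-Output Data with Uniform Noise on All Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many input-output samples are needed before one controller stabilizes every linear system of known order that agrees with the data and with an amplitude bound on the noise. The noise samples are independent and uniform within that bound. For every minimal plant with order $n$, $m$ inputs and observability index $\ell$, the answer at signal-to-noise ratio $\sigma\le 1$ is $\sigma^{-(n+m\ell+1)}$, up to constants independent of $\sigma$. Linear programs followed by a linear matrix inequality attain this number when the noise-free data are persistently exciting and independent of the noise. No experiment of the same amplitude and no linear time-invariant controller improves the exponent. For a fixed number $p\le m$ of outputs and any $\sigma$ below a very small absolute constant, we also show that an unstabilizable system stays consistent with the data for $\exp(n/\log^{O(1)}n)$ samples, with high probability. In an example, polynomially many samples suffice once a high-probability energy bound replaces the amplitude bound.

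*Key words:* data-based control, errors in variables, data informativity, sample complexity, output feedback

## 1 Introduction

A data-driven controller comes with a worst-case guarantee when it stabilizes every system that could have produced the data. Data that admit such a controller are called informative [2]. The guarantee rests on a bound on the noise, and the bound most readily available for a sensor limits the amplitude of each error.

Li, Bisoffi, De Persis and Monshizadeh [1] gave such a design for multi-input multi-output (MIMO) systems with noise on both input and output. They convert amplitude bounds into an energy bound and require the data to dominate it. At low signal-to-noise ratio this requirement fails for every data length. One would like to know whether the data are then useless, or whether a better method could trade length for accuracy. We determine this trade-off for independent uniform noise.

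*Related works:*

Measurement noise under energy bounds is treated in [1,3,4]. Amplitude bounds are used directly in [3] for state feedback and in [5] for superstabilization from input-output data. Their use is motivated by the advantages observed in [6] for process disturbances. These works give conditions to be tested on given data. Exact noise limits for scalar plants with adversarial process noise and exact state measurements are found in [7].

When a bounded random disturbance enters an equation with exact regressors, the set of consistent parameters shrinks essentially like $1/T$ with the data length $T$ [8,9], and this rate is optimal [10]. Regressions with additional parameter uncertainty are studied in [11]. In those settings each sample contributes a separate constraint. With measurement noise, one error enters many equations, so a lower bound must construct an admissible noise sequence over the whole record. We know of no published sample complexity for informativity in this setting.

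*Contribution and proposed approach:*

We consider minimal plants of known order $n$ and observability index $\ell$, with $m$ inputs and $p$ outputs. Let $\sigma$ be the ratio of signal amplitude to noise bound.

1. Suppose the noise-free data are persistently exciting and independent of the noise. At any $\sigma\le1$, an explicit design succeeds with high probability after $O(\sigma^{-(n+m\ell+1)})$ samples (Theorem 1). It needs neither the condition $p\ell=n$ nor the artificial system of [1].
2. The exponent is optimal for every plant, over all experiments and all linear time-invariant (LTI) controllers (Theorem 2).
3. The constants in these two results depend on the plant. For fixed $p\le m$ and $\sigma$ below an absolute constant, we prove a lower bound that is exponential in $n$ up to logarithmic factors in the exponent. It holds for controllers of any kind (Theorem 3).

The lower bounds concern the exact set of consistent systems. They therefore apply to methods that fully exploit the Hankel structure of the noise.

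The design combines the orthant decomposition of [12], a reduced input-output state as in [13], and the matrix inequality of [1,14]. Its analysis uses samples where the noise is nearly extreme, as in [8,9]. Most of the work lies in the lower bounds, where we view the equations of a system as a convolutional code, cf. [15]. We also borrow the use of omitted values in simultaneous stabilization [16], the use of uncertainty principles to flatten vectors [17], and the idea of building a long code on a shorter one [18].

*Outline:*

Section 2 collects notation and known results, and Section 3 states the problem. Section 4 contains the three theorems. Section 5 compares amplitude and energy bounds on an example. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Vector norms are written $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$, and sequence norms $\|\cdot\|_2$, $\|\cdot\|_1$, $\|\cdot\|_\infty$. The spectral norm is $\|\cdot\|$ and $e_i$ is the $i$-th unit vector. Convolution is denoted by $*$, and $\tilde g(k):=g(-k)$. The symbol $q$ stands for both the forward shift and a complex variable. The *weight* of a polynomial row vector is its number of nonzero scalar coefficients.

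### 2.2 Difference equations and a reduced auxiliary system

Let $\mathcal M$ be the set of systems
$$x^+=Ax+Bu,\qquad y=Cx \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $n,m,p\ge1$ that are observable with index at most $\ell$. Put $w:=(y,u)$ and
$$r:=n+m\ell .$$
By [1, Lemma 1], $r$ is the dimension of the reachable subspace of the auxiliary system used there for a minimal plant of index $\ell$.

A *multi-index* is a tuple $\nu$ of $p$ integers in $[0,\ell]$ with sum $n$. Given $\nu$, consider the equations
$$y_i(k+\nu_i)=\sum_{j,t}\alpha_{ijt}\,y_j(k+t)+\sum_{0\le t<\nu_i}\beta_{it}^\top u(k+t),\qquad i=1,\dots,p. \tag{2}$$
The first sum runs over $0\le t<\nu_j$ such that either $t<\nu_i$, or $t=\nu_i$ and $j<i$. We write (2) as $R(q)w=0$, with $R=[R_y\ \ {-R_u}]$.

The following facts are standard [19], [20, Ch. 6]. The trajectories of any system in $\mathcal M$ are the solutions of some equations (2), and $\max_i\nu_i$ is its observability index. Conversely, any coefficients in (2) define a system in $\mathcal M$, with matrices that are polynomial in the coefficients. That system is reachable if and only if $R$ has a polynomial right inverse.

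Equations (2) can be solved recursively. Hence the inputs and the values $y_j(t)$, $0\le t<\nu_j$, are free. Also, a finite sequence is a piece of a trajectory as soon as it satisfies every equation whose time span $[k,k+\nu_i]$ fits inside it.

Let $\xi(k):=(y(k-\ell),\dots,y(k-1),u(k-\ell),\dots,u(k-1))$. Given $\nu$, let $z(k)\in\mathbb R^r$ consist of the inputs in $\xi(k)$ and the outputs $y_i(k-\ell+t)$, $0\le t<\nu_i$. Let $\hat y_i(k):=y_i(k-\ell+\nu_i)$. Then
$$z^+=\mathbf Fz+\mathbf L\hat y+\mathbf Bu, \tag{3}$$
where $\mathbf F,\mathbf L,\mathbf B$ are zero-one matrices determined by $\nu$.

### 2.3 Three known results

**Fact 1** (Landau; see [21, Ch. 1]). There is an absolute constant $\kappa$ such that $|f'(0)|\le\kappa$ for every holomorphic $f$ on the open unit disk that satisfies $f(0)=0$ and omits the values $\pm1$.

**Fact 2** (Talagrand [22]). Let $X$ have independent entries in $[-1,1]$, and let $F$ be convex and $L$-Lipschitz for the Euclidean norm. If $\Pr(F(X)\le t_0)\ge1/2$, then $\Pr(F(X)>t_0+t)\le2e^{-t^2/(16L^2)}$ for all $t>0$.

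**Fact 3** (Rudelson and Vershynin [23]; see [24, Lemma 12.36]). Let $f_1,\dots,f_M\in\mathbb C^N$, $N\ge2$, be orthonormal with entries of modulus $N^{-1/2}$. Let $\epsilon_j$ be independent uniform signs, and let $s\le M$. The expected maximum of the norms of the $s\times s$ principal submatrices of $\sum_j\epsilon_jf_jf_j^*$ is at most an absolute constant times $\sqrt{s/N}\log^2N$.

## 3 Problem formulation

**Assumption 1.** The unknown plant $\Sigma^\star=(A^\star,B^\star,C^\star)$ is reachable and observable. Its order $n$ and observability index $\ell$ are known.

The time set $\{1,\dots,T\}$ is divided into one or more intervals, called records. On each record, $w$ is a trajectory of $\Sigma^\star$. We observe $w^{\rm m}=w+d$, where $d=(d^y,d^u)$. The superscript m marks quantities built from $w^{\rm m}$. Let $\mathcal K$ be the set of times $k$ such that $[k-\ell,k]$ lies in one record.

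**Assumption 2.** The scalar entries of $d(1),\dots,d(T)$ are independent and uniform on $[-\bar d,\bar d]$, with $\bar d$ known. Moreover, $|w(k)|_\infty\le a$ for all $k$.

The signal-to-noise ratio is $\sigma:=a/\bar d$. The set of consistent systems is
$$\mathcal C:=\{\Sigma\in\mathcal M:\ \text{on each record, $\Sigma$ has a trajectory $w'$ with }\|w^{\rm m}-w'\|_\infty\le\bar d\}.$$
The data are *informative* if one proper finite-dimensional LTI controller internally stabilizes every system in $\mathcal C$. This property involves only the data and $\bar d$. The distribution of the noise determines how likely it is to hold.

**Problem 1.** Determine how large $T$ must be for the data to be informative with high probability, and find a controller from that many samples.

For the upper bound only, we need excitation. Let $S_0$ have the noise-free columns $\xi(k)$, $k\in\mathcal K$. Its rank is at most $r$.

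**Assumption 3.** The records and the noise-free data are independent of the noise. The $r$-th largest eigenvalue of $S_0S_0^\top$ is at least $\gamma^2a^2T$, with $\gamma>0$.

To satisfy Assumption 3, take finitely many experiments that together give rank $r$, scale them to amplitude $a$, and repeat them. Then $\gamma$ depends on neither $a$ nor the number of repetitions. This works for unstable plants too.

**Remark 1.** The conversion in [1, Remark 2] gives the energy bound $|\mathcal K|(p\ell+p+m\ell)\bar d^2I$. Each row of the measured data matrix has energy at most $|\mathcal K|(a+\bar d)^2$. Thus [1, Assumption 2] fails for every $T$ when $(1+\sigma)^2\le p\ell+p+m\ell$.

**Remark 2.** Some independence is needed in Assumption 3. If $u^{\rm m}$ is a command with $\|u^{\rm m}\|_\infty\le\bar d$ and $d^u$ is an actuator error, then $(A^\star,\lambda B^\star,C^\star)\in\mathcal C$ for every $\lambda\ge1$. This follows by using the input $u/\lambda$. Our lower bounds do not use Assumption 3 and also cover actuator errors.

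## 4 Results

### 4.1 Controller design at low signal-to-noise ratio

Carry out the following steps for each multi-index $\nu$, and stop at the first success.

*Step 1.* Discard $\nu$ unless $\zeta=0$ is the only solution of
$$|\zeta^\top z^{\rm m}(k)|\le\bar d\,|\zeta|_1\qquad\forall k\in\mathcal K. \tag{4}$$

*Step 2.* For $i=1,\dots,p$, let
$$\mathcal Z_i:=\{\theta\in\mathbb R^r:\ |\hat y_i^{\rm m}(k)-\theta^\top z^{\rm m}(k)|\le\bar d(1+|\theta|_1)\ \ \forall k\in\mathcal K\}.$$
Compute the smallest box containing all $p\times r$ matrices whose $i$-th row lies in $\mathcal Z_i$ for every $i$. Let $Z_0$ be its center and $\rho$ the Frobenius norm of its matrix of half-widths.

*Step 3.* Search for $P=P^\top$ and $\mathbf Y$ such that
$$\begin{bmatrix}-P+\rho^2\mathbf L\mathbf L^\top&(\mathbf F+\mathbf LZ_0)P+\mathbf B\mathbf Y&0\\ \star&-P&P\\ \star&\star&-I\end{bmatrix}\prec0, \tag{5}$$
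where $\star$ denotes the symmetric entries. If they exist, return $u=\mathbf Kz$ with $\mathbf K:=\mathbf YP^{-1}$.

The state of this controller is a shift register holding the last $\ell$ inputs and outputs. The constraints in Steps 1 and 2 are linear on each orthant. These steps therefore take $O(pr2^r)$ linear programs for each $\nu$.

**Lemma 1.** Suppose $\mathcal C\neq\emptyset$. If $\nu$ passes Step 1, the sets $\mathcal Z_i$ are nonempty and compact. If (5) is also feasible, the returned controller stabilizes every system in $\mathcal C$.

*Proof.* See Appendix A. □

Let $\nu^\star$ be the multi-index of $\Sigma^\star$. For $\nu=\nu^\star$, equations (2) read $\hat y=Z^\star z$. Denote the rows of $Z^\star$ by $\theta_i^{\star\top}$.

**Lemma 2.** Let Assumptions 1–3 hold, with $\sigma\le1$ and $\nu=\nu^\star$. There are $c_1,C_1>0$, depending only on $\Sigma^\star$ and $\gamma$, such that for each $\eta\in(0,1]$ the following holds with probability at least $1-C_1\exp(-c_1T(\eta\sigma)^{r+1})$. For all $i$ and all $(\alpha,\theta)\in\mathbb R\times\mathbb R^r$,
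$$|\alpha\hat y_i^{\rm m}(k)-\theta^\top z^{\rm m}(k)|\le\bar d(|\alpha|+|\theta|_1)\qquad\forall k\in\mathcal K \tag{6}$$
implies $|\theta-\alpha\theta_i^\star|\le C_1\eta(|\alpha|+|\theta|_1)$.

*Proof.* See Appendix B. □

**Theorem 1.** Let Assumptions 1–3 hold and $\sigma\le1$. There are $c,C>0$, depending only on $\Sigma^\star$ and $\gamma$, such that with probability at least
$$1-C\exp\big(-c\,T\sigma^{n+m\ell+1}\big)$$
Steps 1–3 return a controller that stabilizes every system in $\mathcal C$.

*Proof.* By Lemma 1, it suffices to show that $\nu^\star$ succeeds. Every value of $z$ occurs on a trajectory of $\Sigma^\star$. From there, we can steer $x$ to zero and then apply $u=0$, which brings $z$ to zero. So $(\mathbf F+\mathbf LZ^\star,\mathbf B)$ is stabilizable.

A stabilizing gain and a small multiple of a corresponding Lyapunov matrix solve (5) for $(Z_0,\rho)=(Z^\star,0)$. Hence (5) is feasible on a neighborhood of that point.

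Choose $\eta$ with $C_1\eta\sqrt r\le1/2$. Lemma 2 with $\alpha=0$ shows that Step 1 is passed. With $\alpha=1$ it gives $|\theta-\theta_i^\star|\le2C_1\eta(1+|\theta_i^\star|_1)$ on $\mathcal Z_i$. For small enough $\eta$, depending only on $\Sigma^\star$ and $\gamma$, the pair $(Z_0,\rho)$ lies in the neighborhood. □

### 4.2 Optimality of the exponent

Let $R$ be a $p\times(p+m)$ polynomial matrix with a polynomial right inverse. We say that row $\iota$ of $R$ has *distance at least $b$* if $\lambda R$ has weight at least $b$ for every polynomial row vector $\lambda$ with $\lambda_\iota\ne0$. The degree of $\lambda$ is unrestricted.

The next lemma shows that the noise can absorb a small violation of such a row, unless $b$ nearby noise entries are all close to their bounds.

**Lemma 3.** Let $d$ be as in Assumption 2, and let row $\iota$ of $R$ have distance at least $b$. There is $C_R$ such that, for each $\eta>0$, the following holds with probability at least $1-C_RT\eta^b$. For every finitely supported $f:\mathbb Z\to\mathbb R$ with $\|f\|_\infty\le\eta\bar d$, there is $v:\mathbb Z\to\mathbb R^{p+m}$ with
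$$R(q)v=e_\iota f,\qquad |d(k)+v(k)|_\infty\le\bar d\quad(1\le k\le T).$$

*Proof.* See Appendix C. □

Now let $R^\star$ describe $\Sigma^\star$ as in (2), and fix $\iota$ with $\nu^\star_\iota=\ell$. Define the polynomial matrix $V$ by $(V(q)w)(k)=z(k+\ell)$. For $\theta\in\mathbb R^r$, put
$$R_\theta:=R^\star-e_\iota\theta^\top V .$$
This matrix again has the form (2), so it defines a system $\Sigma_\theta\in\mathcal M$ of index $\ell$. We change only one longest equation, because shorter equations can be tested with fewer samples.

**Lemma 4.** For almost every $\theta$, the system $\Sigma_\theta$ is reachable and row $\iota$ of $R_\theta$ has distance at least $r+1$.

*Proof.* See Appendix D. □

**Lemma 5.** Suppose $|\theta_j-(\kappa+2)e_j|_1\le1$ for $j=1,\dots,r$. Then no proper finite-dimensional LTI controller stabilizes $\Sigma^\star$ and all the systems $\Sigma_{\pm\theta_j}$.

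*Proof.* See Appendix E. □

**Theorem 2.** Under Assumptions 1–2, the data are informative with probability at most
$$C'\,T\,\sigma^{n+m\ell+1},$$
where $C'$ depends only on $\Sigma^\star$. The inputs, initial states and record lengths may depend on the noise in any way. The bound remains valid if $\mathcal C$ is restricted to minimal systems of index exactly $\ell$.

*Proof.* Fix $\theta_1,\dots,\theta_r$ as in Lemma 5, such that every $\pm\theta_j$ satisfies the conclusion of Lemma 4. Let $\theta$ be one of these $2r$ vectors. Set $f(k):=-\theta^\top z(k+\ell)$ if $k+\ell\in\mathcal K$, and $f(k):=0$ otherwise. Then $\|f\|_\infty\le|\theta|_1\sigma\bar d$.

Apply Lemma 3 to $R_\theta$ with $\eta=|\theta|_1\sigma$. Its event depends on the noise alone, and on that event we obtain $v$. The sequence $w':=w-v$ satisfies every equation of $R_\theta$ that fits in a record. It is thus a trajectory of $\Sigma_\theta$ on each record. Since $w^{\rm m}-w'=d+v$, we have $\Sigma_\theta\in\mathcal C$.

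By a union bound, all $2r$ systems lie in $\mathcal C$ with probability at least $1-C'T\sigma^{r+1}$. So does $\Sigma^\star$, and Lemma 5 concludes the proof. □

Theorems 1 and 2 solve Problem 1 for each fixed plant. The exponent is $2n+1$ for single-input single-output plants. It is $9$ and $8$ for the two plants in [1, Section 5].

### 4.3 Fixed signal-to-noise ratio and growing order

Theorem 2 does not control how $C'$ depends on $n$. To obtain a bound at fixed $\sigma$, we construct a system whose trajectories reduce the peak of the noise by a fixed fraction over a very long time.

Take $\bar d=1$, and let $d^y,d^u$ be scalar sequences on $\mathbb Z$ with independent uniform entries. For a finitely supported real sequence $g$ and a finite interval $I$, define
$$D_g(I):=\min_{\lambda:\mathbb Z\to\mathbb R}\ \max_{k\in I}\ \max\big\{|d^u(k)-\lambda(k)|,\ |d^y(k)-(g*\lambda)(k)|\big\}.$$
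We have $D_g(I)\le1$. Its distribution depends only on the number $T$ of points in $I$, so we also write $D_g(T)$.

**Lemma 6.** Let $N$ be a large multiple of 4, let $s:=\lfloor N/\log^5N\rfloor$, and put $\|x\|_{(s)}:=\|x\|_2+\|x\|_1/\sqrt s$. There is a random real sequence $\phi$, supported in $[-N,N]$, with these properties.

(i) Always, $\frac14\|x\|_2\le\|\phi*x\|_2\le\|x\|_2$ for all square-summable $x$.

(ii) With probability $1-o(1)$ as $N\to\infty$, $|\langle\phi*x,x'\rangle|\le\frac1{20}\|x\|_{(s)}\|x'\|_{(s)}$ for all finitely supported $x,x'$.

(iii) For fixed $k$ and fixed $\lambda$ with $\|\lambda\|_\infty\le2$, we have $\Pr(|(\phi*\lambda)(k)|>t)\le2e^{-t^2/16}$.

*Proof.* See Appendix F. □

Adding a small multiple of $\phi$ to $g$ turns success on a polynomially long interval into success on a nearly exponentially long one.

**Lemma 7.** Let $N$ be a multiple of 4 exceeding an absolute constant, and let $\log N\le Q\le N^{1/32}$. Let $g$ be supported in $[-N,N]$, with $\|g\|_1\le Q$ and
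$$\Pr\big(D_g(7N^3)\le1-\delta\big)\ge3/4 .$$
Then there is $g'$ supported in $[-N,N]$, with $\|g'\|_1\le N$, such that for all $T$
$$\Pr\big(D_{g'}(T)>1-\delta+3/Q\big)\le T\exp(-N/Q^{16}).$$

*Proof.* See Appendix G. □

The lemma can be iterated with summable losses.

**Proposition 1.** There is an absolute $\sigma_0>0$ with the following property. For every sufficiently large multiple $N$ of 4, some $g_N$ supported in $[-N,N]$ satisfies, for all $T$,
$$\Pr\big(D_{g_N}(T)>1-2\sigma_0\big)\le T\exp(-N/\log^{49}N).$$

*Proof.* *Starting point.* Let $g$ be the impulse response of $(1-q)^{200}$, and let $R=[1\ \ {-(1-q)^{200}}]$. By the Vandermonde determinant, a nonzero polynomial with a zero of order at least 200 at $q=1$ has at least 201 nonzero coefficients. So the only row of $R$ has distance at least 202.

Apply Lemma 3 to $f=\eta R(q)d$, with $d$ truncated to $\{1,\dots,T\}$. If $\eta$ is a small constant times $T^{-1/202}$, then with probability at least $3/4$ there is $v$ with $R(q)(v-\eta d)=0$ and $|d+v|_\infty\le1$ on that interval. Since $d+v=(1+\eta)d+(v-\eta d)$, we get $D_g(T)\le1/(1+\eta)$.

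Because $3/202<1/64$, Lemma 7 applies for large $N$ with $\delta=N^{-1/64}$ and $Q=N^{1/32}$. Hence there is $N_1$ such that every multiple $N\ge N_1$ of 4 admits $g'$, supported in $[-N,N]$, with $\|g'\|_1\le N$ and
$$\Pr\big(D_{g'}(T)>1-5/N\big)\le Te^{-\sqrt N}. \tag{7}$$

*Induction.* Put $Q(N):=4\lceil\log^3N\rceil$. Choose $N_2\ge N_1$ so that every $N>N_2$ satisfies
$$N_1\le Q(N)\le N^{1/32},\qquad 7N^3e^{-\sqrt{Q(N)}}\le1/4 .$$
Set $\sigma_0:=1/(2N_2)$. We claim that every multiple $N\ge N_1$ of 4 admits $g_N$, supported in $[-N,N]$, with $\|g_N\|_1\le N$ and
$$\Pr\big(D_{g_N}(T)>1-2\sigma_0-4/N\big)\le Te^{-\sqrt N}\qquad\forall T. \tag{8}$$

For $N\le N_2$ this follows from (7). For $N>N_2$, put $Q=Q(N)<N$. By (8) for $Q$, Lemma 7 applies to $g_Q$ with $\delta=2\sigma_0+4/Q$. It gives $g_N$ with
$$\Pr\big(D_{g_N}(T)>1-2\sigma_0-1/Q\big)\le T\exp(-N/Q^{16}).$$
This implies (8). It also proves the proposition, since $Q(N)^{16}\le\log^{49}N$ for large $N$. □

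**Theorem 3.** There are absolute constants $\sigma_0>0$ and $n_0$ with the following property. Let Assumptions 1–2 hold, with $p\le m$ and $\bar n:=\lfloor n/p\rfloor\ge n_0$. There is an unstabilizable system $\Sigma^\circ\in\mathcal M$, depending only on $(n,m,p)$, such that if $\sigma\le\sigma_0$, then
$$\Pr(\Sigma^\circ\in\mathcal C)\ \ge\ 1-pT\exp\big(-\bar n/\log^{50}\bar n\big).$$
On this event no controller, even a nonlinear or adaptive one, stabilizes all of $\mathcal C$. The experiment may depend on the noise in any way.

*Proof.* Let $N$ be the largest multiple of 4 with $2N+2\le\bar n$. Put $h(k):=g_N(k-N-1)$, which is supported in $[1,\bar n-1]$. Choose $\nu_i\in\{\bar n,\bar n+1\}$ with sum $n$. Then $\max_i\nu_i=\lceil n/p\rceil\le\ell$. Define $\Sigma^\circ$ by
$$(q-2)\,q^{\nu_i-1}(y_i-h*u_i)=0,\qquad i=1,\dots,p .$$
These equations have the form (2). The signal $q^{\nu_i-1}(y_i-h*u_i)$ has a free initial value and doubles at each step, whatever the input. So $\Sigma^\circ$ is unstabilizable.

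Extend the noise to $\mathbb Z$ by independent uniform entries. For each $i\le p$, apply Proposition 1 to $(d^y_i(\cdot+N+1),d^u_i)/\bar d$ on $[-N,T]$. The remaining $m-p$ inputs are unconstrained. Except with probability $p(T+N+1)\exp(-N/\log^{49}N)$, we obtain a trajectory $v$ of $\Sigma^\circ$ with
$$|d(k)-v(k)|_\infty\le(1-2\sigma_0)\bar d\qquad(1\le k\le T).$$
For large $n_0$, the exceptional probability is within the stated bound. Finally, $|w^{\rm m}-v|_\infty\le a+(1-2\sigma_0)\bar d<\bar d$ at every sample. □

**Remark 3.** The last inequality is strict, so all systems close enough to $\Sigma^\circ$ are also consistent. Any given LTI controller fails on the minimal systems sufficiently near $\Sigma^\circ$. Prior knowledge of minimality therefore does not restore informativity.

**Remark 4.** The proof only needs $w$ to be within $\sigma_0\bar d$ of a trajectory of $\Sigma^\circ$ on each record. For $m=p=1$, the conclusion thus holds at every ratio $\sigma$ for the minimal plant $y(k)=(h*u)(k)+(\sigma_0/\sigma)u(k-n)$, with records started at rest.

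Our value of $\sigma_0$ is extremely small and our $n_0$ extremely large. Theorem 3 describes growth with the order and should not be read as a numerical estimate.

## 5 An example with an energy bound

The obstacle in Theorem 3 comes from using only the amplitude bound. To see this, we use an energy bound that holds with high probability, in the spirit of [25].

Consider the unstable minimal plant $y(k)=2y(k-n)+u(k-n)$. Collect $J$ records of length $n+1$, with $J$ a multiple of $2n$. Let their vectors $\xi$ cycle through $(a/2)e_1,\dots,(a/2)e_{2n}$. Then $S_0S_0^\top=\alpha I$ with $\alpha=Ja^2/(8n)$.

**Proposition 2.** Let Assumption 2 hold, with $\sigma\le1$, and let $\beta\in(0,1)$. Put
$$\tau:=9n\bar d^2\sqrt{2J\log(36n^2/\beta)},\qquad \Theta:=(J\bar d^2/3+\tau)I.$$
There is an absolute $C$ such that, if $T\ge Cn^7\sigma^{-4}\log(2n/\beta)$, the design of [1, Theorem 1] with energy bound $\Theta$ is feasible and stabilizes this plant with probability at least $1-\beta$.

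*Proof.* Let $S$ and $\Delta$ be the noise-free and noise parts of the matrix $H$ with columns $(y^{\rm m}(k),\xi^{\rm m}(k))$, $k\in\mathcal K$. Consider the matrices $\Delta\Delta^\top-J\bar d^2I/3$ and $HH^\top-SS^\top-J\bar d^2I/3$. Each of their entries is a sum of $J$ independent centered terms bounded by $3\bar d^2$. By Hoeffding's inequality, both have norm at most $\tau$ with probability at least $1-\beta$. Then
$$\Delta\Delta^\top\preceq\Theta,\qquad HH^\top-\Theta\succeq SS^\top-2\tau I .$$

For large $C$ we have $\alpha\ge600n\tau$, so [1, Assumption 2] holds. Every parameter $Z$ consistent with $\Theta$ satisfies $\alpha|Z-Z^\star|^2\le2\tau(1+|Z|^2)$. Since $|Z^\star|^2=5$, this gives $|Z-Z^\star|^2\le22/(596n)<1/(25n)$.

Take $u=-2Z^\star\xi$ and write $y=Z^\star\xi+e$. The nominal loop is nilpotent, with $y=(1+2q^{-n})e$ and $u=-4q^{-n}e$. The $\mathcal H_\infty$ norm from $e$ to $\xi$ is therefore at most $5\sqrt n$. The bounded real lemma gives a common quadratic Lyapunov function for all consistent $Z$. The claim follows from [1, Lemma 6 and Theorem 1]. □

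Take $\sigma=\sigma_0$, fix $\beta$, and let $n$ grow. Records of polynomial total length yield a stabilizing controller through the energy bound. By Theorem 3, with probability tending to one, the same records are consistent with an unstabilizable system under the exact amplitude bound.

## 6 Conclusion

Under independent uniform noise on inputs and outputs, exciting data eventually become informative however weak the signal is. The required length is of order $\sigma^{-(n+m\ell+1)}$. For fixed $p\le m$ and sufficiently small fixed $\sigma$, it is at least nearly exponential in the order. We have not treated Euclidean bounds on groups of channels, or the case $p>m$ of Theorem 3. The largest admissible $\sigma_0$ is also open.

## Appendix A. Proof of Lemma 1

Let $\Sigma\in\mathcal C$. Along its trajectories, $z(k)$ and $\hat y(k)$ are linear functions of
$$(x(k-\ell),u(k-\ell),\dots,u(k-1))\in\mathbb R^r .$$
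If the map to $z(k)$ were singular, some $\zeta\ne0$ would annihilate $z$ on all trajectories. Consistency would then give (4), which Step 1 excludes. Hence $x(k-\ell)$ is a linear function of $z(k)$, and $\hat y=Zz$ for some $Z$.

By consistency, row $i$ of $Z$ lies in $\mathcal Z_i$. This set is closed. It is also bounded, since a limit of $\theta/|\theta|$ along an unbounded sequence in $\mathcal Z_i$ would solve (4). Thus $\|Z-Z_0\|\le\rho$, and
$$\begin{bmatrix}0&\mathbf L(Z-Z_0)P\\ \star&0\end{bmatrix}\preceq\begin{bmatrix}\rho^2\mathbf L\mathbf L^\top&0\\0&P^2\end{bmatrix}.$$
Combining this with the Schur complement of (5) gives
$$\begin{bmatrix}-P&(\mathbf F+\mathbf LZ+\mathbf B\mathbf K)P\\ \star&-P\end{bmatrix}\prec0 .$$
So $\mathbf F+\mathbf LZ+\mathbf B\mathbf K$ is Schur.

In closed loop, the register holds $\xi(k)$ for $k\ge\ell$, whatever its initial content. By (3), $z\to0$. Hence $x$, $u$, $y$ and the register tend to zero. As the loop is LTI, it is asymptotically stable. □

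## Appendix B. Proof of Lemma 2

Condition on the records and the noise-free data. Since $\xi$ is a fixed linear function of $z$, Assumption 3 gives $\sum_{k\in\mathcal K}z(k)z(k)^\top\succeq\gamma_1^2a^2TI$ for some $\gamma_1>0$ depending on $\Sigma^\star$ and $\gamma$. Also $|z(k)|\le a\sqrt r$.

For each unit vector $\zeta_0$, at least $3\gamma_1^2T/(4r)$ times $k$ therefore satisfy $|\zeta_0^\top z(k)|\ge\gamma_1a/2$. Let $\mathcal K(\zeta_0)$ be the largest residue class of these times modulo $\ell+1$. The windows $[k-\ell,k]$, $k\in\mathcal K(\zeta_0)$, are disjoint.

Fix a finite net of the unit sphere with mesh $\gamma_1/(4\sqrt r)$. Take a net point $\zeta_0$, an index $i$, and $\varsigma\in\{\pm1\}^{r+1}$. Call $k\in\mathcal K(\zeta_0)$ *favorable* if the noise in the $r+1$ entries of $(\hat y^{\rm m}_i(k),z^{\rm m}(k))$ is entrywise within $\eta a$ of $\operatorname{sign}(\zeta_0^\top z(k))\,\bar d\,\varsigma$.

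These events are independent over $k$ and have probability $(\eta\sigma/2)^{r+1}$. By a union bound, with the stated probability every triple $(\zeta_0,i,\varsigma)$ has a favorable time.

Suppose (6) holds and $\zeta:=\alpha\theta_i^\star-\theta\ne0$. Choose the net point nearest to $\zeta/|\zeta|$, and let $\varsigma$ be a sign vector of $(\alpha,-\theta)$. At a favorable time, $\zeta^\top z(k)$ has the sign of $\zeta_0^\top z(k)$ and modulus at least $\gamma_1a|\zeta|/4$. The left side of (6) is then at least
$$\gamma_1a|\zeta|/4+(\bar d-\eta a)(|\alpha|+|\theta|_1).$$
Hence $|\zeta|\le(4\eta/\gamma_1)(|\alpha|+|\theta|_1)$. □

## Appendix C. Proof of Lemma 3

A *position* is a pair consisting of a time and a channel. Let $\delta_0$ be the unit impulse.

*Step 1: for every set $S$ of fewer than $b$ positions, some finitely supported $v_S$ vanishes on $S$ and satisfies $R(q)v_S=e_\iota\delta_0$.* Suppose not. Then some linear functional on finitely supported sequences equals one at $e_\iota\delta_0$ and annihilates $R(q)v$ whenever $v$ vanishes on $S$.

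Represent this functional by a formal two-sided series $\lambda(q)$. Then $\lambda_\iota\ne0$ and $\lambda R$ is supported in $S$. If $X$ is a polynomial right inverse of $R$, then $\lambda=(\lambda R)X$ has finite support. After a shift, $\lambda$ is a polynomial, which contradicts the distance assumption.

*Step 2: one can choose all $v_S$ with support in a common interval $[-W,W]$.* Otherwise, for each $W$ there is a set $S_W$ for which this is impossible. A subsequence of their indicator functions converges pointwise to that of a set $S$ with $|S|<b$. Along this subsequence, $S_W$ eventually agrees with $S$ on the support of $v_S$. Then $v_S$ works for $S_W$ when $W$ is large, a contradiction.

*Step 3.* Only finitely many sets of positions lie in $[-W,W]$, so the $v_S$ can be chosen uniformly bounded. Let $S$ now be any set with fewer than $b$ positions in every interval of $2W+1$ times.

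For each $k$, a shift of one of these sequences gives $v_k$, supported in $[k-W,k+W]$ and zero on $S$, with $R(q)v_k=e_\iota\delta_0(\cdot-k)$. The sum $v:=\sum_kf(k)v_k$ vanishes on $S$ and solves $R(q)v=e_\iota f$. Moreover, $\|v\|_\infty\le C_0\|f\|_\infty$, where $C_0$ does not depend on $S$ or $f$.

*Step 4.* Let $S$ consist of the positions with time in $\{1,\dots,T\}$ at which the noise exceeds $(1-C_0\eta)\bar d$ in modulus. The condition of Step 3 fails with probability at most
$$T\binom{(p+m)(2W+1)}{b}(C_0\eta)^b .$$
When it holds, $v$ is zero on $S$ and has modulus at most $C_0\eta\bar d$ elsewhere. Thus $|d+v|_\infty\le\bar d$ on $\{1,\dots,T\}$. □

## Appendix D. Proof of Lemma 4

Let $\Omega$ be the set of $\theta$ for which $\Sigma_\theta$ is reachable. Its complement is algebraic and does not contain $0$, so it has measure zero.

Fix a degree bound and a set $S$ of $r$ coefficient positions. Let $\Gamma$ be the set of pairs $(\theta,\psi)$ such that:

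- $\theta\in\Omega$;
- $\psi$ is a polynomial row with a unit coefficient vector supported in $S$;
- $\psi=\lambda R_\theta$ for some $\lambda$ that obeys the degree bound and has $\lambda_\iota\ne0$.

The set $\Gamma$ is semialgebraic. We claim that $\psi$ determines $\theta$ on $\Gamma$.

Let $(\theta,\psi)$ and $(\theta',\psi)$ lie in $\Gamma$. Over the rational functions, the row spaces of $R_\theta$ and $R_{\theta'}$ are both spanned by $\psi$ and the $p-1$ common rows. Both matrices have polynomial right inverses, so each is a polynomial left multiple of the other. They therefore have the same trajectories. Subtracting their $\iota$-th equations gives $(\theta-\theta')^\top z=0$ on all trajectories. Since $z(\ell)$ is free, $\theta=\theta'$.

Thus $\Gamma$ projects injectively into a sphere of dimension $r-1$. Semialgebraic bijections preserve dimension and projections do not increase it [26, §2.8]. So the projection of $\Gamma$ on $\theta$ has dimension at most $r-1$, and hence measure zero. There are countably many degree bounds and sets $S$, which proves the lemma. □

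## Appendix E. Proof of Lemma 5

Suppose such a controller exists. Write its transfer function as a left coprime fraction $G=E_u^{-1}E_y$, and let $\Pi_\theta$ be the square matrix obtained by stacking $R_\theta$ on $[-E_y\ \ E_u]$. If the controller stabilizes $\Sigma_\theta$, then $\det\Pi_\theta$ has no zero in $|q|\ge1$. Moreover,
$$\det\Pi_\theta=(1-\theta^\top t)\det\Pi_0,\qquad t:=V\Pi_0^{-1}e_\iota .$$

We have $\Pi_0^{-1}e_\iota=(\upsilon,G\upsilon)$ with $(R_y-R_uG)\upsilon=e_\iota$. Since $G$ is proper,
$$R_y-R_uG=\operatorname{diag}(q^{\nu_i^\star})\big(R_h+O(1/q)\big)\qquad(q\to\infty),$$
where $R_h$ is unit lower triangular. Hence $\upsilon=O(q^{-\ell})$ and $\upsilon_\iota=q^{-\ell}+O(q^{-\ell-1})$.

The matrix $V$ has degree at most $\ell-1$, and one of its rows extracts $q^{\ell-1}y_\iota$. Therefore $t=t_1/q+O(q^{-2})$ with $|t_1|_\infty\ge1$.

Choose $j$ so that the $j$-th entry of $t_1$ has maximal modulus. The function $f(\zeta):=\theta_j^\top t(1/\zeta)$ is holomorphic on the unit disk and vanishes at zero. It omits $\pm1$, because both $\Sigma_{\theta_j}$ and $\Sigma_{-\theta_j}$ are stabilized. But $|f'(0)|=|\theta_j^\top t_1|\ge\kappa+1$, contradicting Fact 1. □

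## Appendix F. Proof of Lemma 6

Take independent uniform signs $\epsilon_0,\dots,\epsilon_{N/2}$, and extend them to $\mathbb Z_N$ by $\epsilon_{-j}=\epsilon_j$. With $\mathrm i^2=-1$, define the real sequences
$$\phi_0(k):=\frac1N\sum_{j\in\mathbb Z_N}\epsilon_j\,\mathrm i^je^{2\pi\mathrm ijk/N},\qquad \Lambda(k):=\max\{0,1-|k|/N\},\qquad\phi:=\Lambda\phi_0 .$$

(i) The Fourier transform of $\phi$ is $\sum_j\epsilon_j\mathrm i^j\Phi(\omega-2\pi j/N)$, where
$$\Phi(\omega)=\frac1N\sum_k\Lambda(k)e^{-\mathrm i\omega k}=\frac{\sin^2(N\omega/2)}{N^2\sin^2(\omega/2)} .$$
The weights $\Phi(\omega-2\pi j/N)$ are nonnegative and sum to one. This gives the upper bound.

For the lower bound, write $\omega=2\pi(j_0+t)/N$ with $|t|\le1/2$. The weights with $j\equiv j_0\pmod 2$ sum to $\cos^2(\pi t/2)$, since only $k=0,\pm N/2$ contribute to that sum. The weight of $j_0$ alone is at least
$$\frac{\sin^2\pi t}{(\pi t)^2}\ge\frac8{\pi^2}\cos^2(\pi t/2).$$
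Terms with even $j$ are real and terms with odd $j$ are imaginary. So the transform has modulus at least $(16/\pi^2-1)/2>1/4$.

(ii) Let $U$ be cyclic convolution with $\phi_0$ on $\mathbb Z_N$. It is a cyclic shift composed with $\sum_j\epsilon_jf_jf_j^*$, where the $f_j$ are the unit Fourier vectors. Apply Fact 3, with $2s$ in place of $s$, separately to the indices $0\le j\le N/2$ and to the remaining ones. By Markov's inequality, with probability $1-o(1)$,
$$|\langle Ux,x'\rangle|\le\|x\|_2\|x'\|_2/20$$
for all $x,x'$ with at most $s$ nonzero entries each.

Sort the entries of any $x$ by modulus and split them into consecutive groups of size $s$. The 2-norms of the groups sum to at most $\|x\|_{(s)}$. Hence $|\langle Ux,x'\rangle|\le\|x\|_{(s)}\|x'\|_{(s)}/20$ for all $x,x'$ on $\mathbb Z_N$.

For sequences on $\mathbb Z$, let $x_I$ be the restriction to an interval $I$ of $N$ integers, identified with $\mathbb Z_N$. Exactly $N\Lambda(k-k')$ such intervals contain both $k$ and $k'$. Thus
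$$\langle\phi*x,x'\rangle=\frac1N\sum_I\langle Ux_I,x'_I\rangle .$$
Also $N^{-1}\sum_I\|x_I\|_2^2=\|x\|_2^2$ and $N^{-1}\sum_I\|x_I\|_1^2\le\|x\|_1^2$. The Cauchy–Schwarz and Minkowski inequalities give (ii).

(iii) For $t\in\mathbb Z_N$, put $\mu(t):=\sum_{t'\equiv t}\Lambda(t')\lambda(k-t')$. Then $|\mu(t)|\le2$ and $(\phi*\lambda)(k)=\sum_{t\in\mathbb Z_N}\phi_0(t)\mu(t)$. Pairing $j$ with $-j$ and using Parseval's identity, we can write this as $\sum_{j=0}^{N/2}\epsilon_j\alpha_j$ with real $\alpha_j$ and $\sum_j\alpha_j^2\le8$. Hoeffding's inequality gives (iii). □

## Appendix G. Proof of Lemma 7

We may assume $\delta\ge3/Q$, since $D_{g'}\le1$ for every $g'$. Put $M:=N^3$, $I_0:=[-2M,2M]$ and
$$g':=g+Q^{-2}\phi .$$
By Lemma 6(i), $\|\phi\|_2\le1$. Hence $\|g'\|_1\le Q+\sqrt{2N+1}\le N$.

*Step 1: choice of $\phi$.* Fix a noise sequence with $D_g([-3M,3M])\le1-\delta$. Such sequences have probability at least $3/4$. A minimizer $\lambda$ is bounded by 2 on that interval and does not depend on $\phi$.

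By Lemma 6(iii) and a union bound, $|\phi*\lambda|\le\log N\le Q$ on $I_0$ with probability $1-o(1)$ over $\phi$, uniformly in the noise. In that case $D_{g'}(I_0)\le1-\delta+1/Q$. By Fubini's theorem and Markov's inequality, we can fix $\phi$ satisfying Lemma 6(ii) and
$$\Pr\big(D_{g'}(I_0)\le1-\delta+1/Q\big)\ge1/2 . \tag{9}$$

*Step 2: concentration.* By duality, $D_{g'}(I_0)$ is the maximum of $\langle x,d^y\rangle-\langle x',d^u\rangle$ over all $x,x'$ supported in $I_0$ with
$$x'=\tilde g'*x,\qquad\|x\|_1+\|x'\|_1\le1 .$$
For such a pair, let $v:=\tilde\phi*x=Q^2(x'-\tilde g*x)$. Then $\|v\|_1\le Q^3$, and $\|x\|_2\le4\|v\|_2$ by Lemma 6(i). With $\varepsilon:=Q^3/\sqrt s$, Lemma 6(ii) gives
$$\|v\|_2^2=\langle\phi*v,x\rangle\le\tfrac1{20}(\|v\|_2+\varepsilon)(4\|v\|_2+\varepsilon).$$
This forces $\|v\|_2\le\varepsilon$. Hence $\|x\|_2\le4\varepsilon$ and $\|x'\|_2\le5Q\varepsilon$.

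So $D_{g'}(I_0)$ is a convex function of the noise with Lipschitz constant at most $9Q^4/\sqrt s$. Since $s\ge N/(2Q^5)$, Fact 2 and (9) yield
$$\Pr\big(D_{g'}(I_0)>1-\delta+2/Q\big)\le2\exp\Big(-\frac N{2592\,Q^{15}}\Big). \tag{10}$$

*Step 3: joining intervals.* Let $I$ be an interval of $T$ points. The functions $\chi_j(k):=\max\{0,1-|k-jM|/M\}$ sum to one, and at most $2T$ of them do not vanish on $I$.

By (10), for large $N$ the following holds except with probability $T\exp(-N/Q^{16})$. For each of these indices $j$, a minimizer $\lambda_j$ on $jM+I_0$ has error at most $1-\delta+2/Q$, and so is bounded by 2 there. Set $\lambda_j:=0$ for the other indices, and put $\lambda:=\sum_j\chi_j\lambda_j$.

By convexity, $|d^u-\lambda|\le1-\delta+2/Q$ on $I$. For $k\in I$,
$$(d^y-g'*\lambda)(k)=\sum_j\chi_j(k)\,(d^y-g'*\lambda_j)(k)+\sum_tg'(t)\sum_j\big(\chi_j(k)-\chi_j(k-t)\big)\lambda_j(k-t).$$
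The first sum has modulus at most $1-\delta+2/Q$. Every nonzero term of the second has $k-t\in jM+I_0$. Moreover, $\sum_j|\chi_j(k)-\chi_j(k-t)|\le2N/M$ for $|t|\le N$. The second sum therefore has modulus at most $4N\|g'\|_1/M\le4/N\le1/Q$. Thus $D_{g'}(I)\le1-\delta+3/Q$. □
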